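# Finding the Heaviest Bicluster in Time Single-Exponential in the Gene Degree, for Every Fixed Weight Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tanay, Sharan and Shamir (2002) model a significant bicluster as a heavy subgraph of a bipartite graph with positive edge weights and negative non-edge weights. For $n$ genes of degree at most $d$ and weights $\pm1$, they find a heaviest subgraph in $O((n2^d)^{\log(2d)})$ time. We give a deterministic algorithm that takes $4^{d+O(\sqrt{d\log d})}\,n$ time. More generally, suppose that the weight magnitudes are within a fixed rational factor $r\ge1$ of one another, and that operations on weights have unit cost. The time is then $2^{(r+1)d+O(\sqrt{d\log d})}\,n^{\lceil r/2\rceil}$, except that the last factor is $n^{3/2}$ for $r=2$. Lowering the base $2^{r+1}$, or the exponent $\lceil r/2\rceil$ for $r>2$, would give an exponential speedup over exhaustive search for CNF satisfiability with unrestricted clause width. For $r\le2$ the exponent of $n$ is unconditionally optimal among deterministic algorithms. The upper bound also holds for consistent signed biclusters.

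## INTRODUCTION

A bicluster is a group of genes that respond together under some of the conditions of an expression study. Tanay *et al.* (2002) represent the data by a bipartite graph in which each gene is joined to the conditions where it responds. Their statistical scores reward edges and penalize non-edges, so the best bicluster is a subgraph of maximum total weight. Their main theorem concerns graphs with $n$ genes of degree at most $d$. It gives time $O((n2^d)^{\log(2d)})$ for weights $\pm1$, and $O((n2^d)^{\log_{(r+1)/r}(rd)})$ for maximum weight ratio $r$. (We read these bounds asymptotically in $d$, since they omit rounding and the cost of evaluating a candidate.) In both, the exponent of $n$ grows with $d$.

Later work has mostly treated other restrictions. Tan (2007) proved that the problem without a degree bound is hard to approximate. For weights $\pm1$ the problem is equivalent to binary rank-one matrix approximation, which Gillis and Vavasis (2015) and Dan *et al.* (2015) proved NP-hard. Bringmann *et al.* (2017) and Fomin *et al.* (2018) gave exact algorithms that are efficient when the approximation error is small. That error can be linear in $n$ even for constant $d$. Punnen *et al.* (2012) solved other special cases, including weight matrices of fixed rank. We know of no published improvement of the bounded-degree theorem.

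The closest technique is due to Marx (2008). He used fractional edge covers, and a counting theorem of Friedgut and Kahn (1998), to list candidate solutions of consensus string problems. That method can be adapted to make the exponent of $n$ independent of $d$ here as well. Our main concern is therefore the precise dependence on $n$ and $d$.

For every fixed rational $r\geq 1$ we find a heaviest subgraph in time
$$2^{(r+1)d+O(\sqrt{d\log d})}\,n^{\nu},\qquad 
\nu=\begin{cases}\lceil r/2\rceil & r\ne2,\\ 3/2 & r=2,\end{cases}$$
counting operations on weights at unit cost. This is linear in $n$ whenever $r<2$. The proof has two parts. An optimal condition set lies near at most $\lfloor r/2\rfloor+1$ vertices of an auxiliary graph whose degree is polynomial in $d$. Within such a region, a branching procedure that reweights the genes produces only $2^{(r+1)d+o(d)}$ candidates.

We also show that a smaller base, or a smaller exponent for $r>2$, would yield an exponentially faster algorithm for CNF formulas of unrestricted width. The first reduction uses only the weights $r$ and $-1$, so it applies to the base 4 of the $\pm1$ problem. For $r=2$ we prove that a deterministic algorithm must read $\Omega(n^{3/2})$ weights.

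The next section fixes the model. We then develop the algorithm and extend it to signed data. The lower bounds come last.

## THE WEIGHTED GRAPH MODEL

Let $G=(U,V,E)$ be a bipartite graph with conditions $U$ and genes $V$, and let $n=|V|$. We write $N(\cdot)$ for neighborhoods. Every gene has degree at most $d$, and we take $d\ge2$. We assume that $E\neq\emptyset$ and that no condition is isolated, since an isolated condition never helps. Thus $|U|\le nd$.

The weight function $w:U\times V\to\mathbb R$ is positive on edges and negative on non-edges. It has *ratio at most $r$* if $\max|w|\le r\min|w|$. Throughout, $r\ge1$ is a fixed rational number on which hidden constants may depend, and
$$R=r+1,\qquad D=Rd.$$
In the analysis we scale the weights so that $1\le|w|\le r$. Then

$$\text{a set of } a \text{ pairs, of which } a' \text{ are edges, has total weight at most } Ra'-a. \tag{1}$$

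A *subgraph* is a pair $(X,Y)$ with $X\subseteq U$ and $Y\subseteq V$. Its weight $w(X,Y)$ is the sum of $w$ over $X\times Y$.

PROBLEM 1 (MAXIMUM BOUNDED BIPARTITE SUBGRAPH). *Given $G$ with gene degrees at most $d$, and $w$ of ratio at most $r$, find a subgraph of maximum weight.*

For a given $X$, an optimal gene set is $Y(X)=\{v:w(X,v)>0\}$. It therefore suffices to maximize
$$F(X)=\sum_{v\in V}\big(w(X,v)\big)_+,\qquad\text{where } a_+=\max\{a,0\}.$$

The graph is given by adjacency lists, and $w$ by a read-only table. We use a random access machine with words of logarithmic length. Reading, adding and comparing weights take unit time. Logarithms are to base 2.

## COMBINATORIAL BICLUSTERING

### Listing Supported Sets

A nonempty gene set $Y$ *supports* a condition set $X$ if every $u\in X$ has at least $|Y|/R$ neighbors in $Y$. By (1), this holds whenever $w(u,Y)\ge0$ for all $u\in X$.

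A supported set has a fractional cover of weight $R$ by gene neighborhoods, which is the connection to Marx (2008). Like Grohe and Marx (2014), we extend partial solutions one element at a time and bound their number at each step. We prune by multiplicative weight updates (see Arora *et al.*, 2012). The analysis rests on the following inequality. Put $\alpha_1=4$, and $\alpha_\ell=1+32/\ell$ for integers $\ell\ge2$.

LEMMA 1. *For every integer $\ell\ge1$ and every $0<t\le1$, we have $1+(te^{1-t})^\ell\le2^{\alpha_\ell t}$.*

Proof: Let $\phi=te^{1-t}$ and $s=1-t$. Then $\phi\le et$ and $\phi=(1-s)e^s\le e^{-s^2/2}$. For $\ell=1$ we have $1+\phi\le e^{et}\le2^{4t}$. Now let $\ell\ge2$.

If $s\ge1/2$, then
$$\ln(1+\phi^\ell)\le\phi^\ell\le et\,e^{-(\ell-1)/8}\le 8et/\ell\le(32t/\ell)\ln2 .$$

If $s<1/2$ and $\ell s\le16$, then $\alpha_\ell t\ge t+16/\ell\ge1$, while $1+\phi^\ell\le2$.

If $s<1/2$ and $\ell s>16$, then $\phi^\ell\le e^{-8s}$. The convex function $2^s(1+e^{-8s})$ is at most 2 at $s=0$ and at $s=1/2$, and hence between them. So $1+\phi^\ell\le2^{1-s}=2^t$. ■

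THEOREM 2. *Consider a bipartite graph with a nonempty set $B$ of non-isolated conditions and a set $W$ of genes of degree at most $d$. Let $1\le y_0\le|W|$ and $1\le\ell\le d$ be integers, and put*
$$K=|W|/y_0,\qquad T=2K^{R\ell}\,2^{\alpha_\ell Rd}.$$
*In $T|B||W|d^{O(1)}$ time one can list at most $T$ subsets of $B$, among them every set that is supported by some $Y\subseteq W$ with $|Y|\ge y_0$.*

Proof: Let $B=\{u_1,\dots,u_p\}$ and set
$$\lambda=R\ell,\qquad c=2^{\alpha_\ell/\ell},\qquad \mu=\lceil4K\lambda(p+1)\rceil .$$
The procedure in Figure 1 keeps a positive integer mass $z_v$ on each gene. We write $z(S)$ for the total mass of $S$. The operation *round* replaces each entry $a$ by an integer in $[a,a+2]$. The initial call has $i=0$, $X=\emptyset$ and all masses equal to $\mathrm{round}(\mu c^d)$. A call is *live* if it passes the first test.

> ListSupported$(i,X,z)$:
>
> 1. If $z(W)<\mu y_0$, return.
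> 2. If $i=p$, output $X$ and return.
> 3. Let $u=u_{i+1}$. Set $z'_v=z_v/c$ for $v\in N(u)$, and $z'_v=z_v$ otherwise.
> 4. Set $q=z'(N(u))/z'(W)$ and $t=\min\{1,Rq\}$.
> 5. Set $z''_v=t^{1/R-1}z'_v$ for $v\in N(u)$, and $z''_v=t^{1/R}z'_v$ otherwise.
> 6. Call ListSupported$(i+1,\,X,\,\mathrm{round}(z'))$.
> 7. Call ListSupported$(i+1,\,X\cup\{u\},\,\mathrm{round}(z''))$.

**Fig. 1.** Listing supported condition sets.

*Completeness.* Suppose that $Y$ supports $X^*$ and $|Y|\ge y_0$. Follow the calls with $X=X^*\cap\{u_1,\dots,u_i\}$, and consider the geometric mean of the masses in $Y$. Initially it is at least $\mu c^d$. Step 3 divides each gene's mass at most $d$ times along the whole path, and rounding never lowers a mass.

When the path includes $u$, a fraction $f\ge1/R$ of $Y$ is adjacent to $u$. Step 5 then multiplies the geometric mean by $t^{1/R-f}\ge1$. So the geometric mean never falls below $\mu$. By the arithmetic-geometric mean inequality, $z(W)\ge z(Y)\ge\mu y_0$ in every call on the path. Hence $X^*$ is output.

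*Number of calls.* Consider a live call with $i<p$. The weighted arithmetic-geometric mean inequality and $q\ge t/R$ give
$$z(W)=z'(W)(1-q+cq)\ge z'(W)\,c^{q}\ge z'(W)\,c^{t/R}.$$
If $t<1$, then $q=t/R$, and
$$z''(W)=z'(W)\,t^{1/R}\Big(1+\frac{1-t}{R}\Big)\le z'(W)\,(te^{1-t})^{1/R}.$$
The last bound also holds for $t=1$, where $z''=z'$. Lemma 1 now yields
$$z'(W)^\lambda+z''(W)^\lambda\le z'(W)^\lambda\,2^{\alpha_\ell t}=\big(z'(W)c^{t/R}\big)^\lambda\le z(W)^\lambda. \tag{2}$$

Rounding adds at most $2|W|$ to the total mass, and a live call has mass at least $\mu y_0$. Its mass before rounding was therefore at least $1-2K/\mu$ times its mass after rounding. By (2) and induction, the sum of $z(W)^\lambda$ over the live calls at level $i$ is at most
$$(1-2K/\mu)^{-\lambda(i+1)}(\mu c^d|W|)^\lambda\le2(\mu c^d|W|)^\lambda, \tag{3}$$
where we used Bernoulli's inequality and the choice of $\mu$. Each term of the sum is at least $(\mu y_0)^\lambda$. So each level has at most $2(Kc^d)^\lambda=T$ live calls.

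*Cost of a call.* We have $p\le d|W|$, $K\le|W|$ and $c=O(1)$. By (3), masses have $O(d+\log|W|)$ bits. Also $t\ge1/(c\,z(W))$, because $u$ has a neighbor. The multipliers in Steps 3 and 5 are thus needed only to $O(d+\log|W|)$ bits, and are computed once per call in time polynomial in that quantity. They give an approximation $\hat a$ within $1/2$ of each new mass $a$, and $\lceil\hat a+1/2\rceil$ is a valid rounding. A call therefore takes $|W|d^{O(1)}$ time. ■

The bound $T$ is useful when $K$ is polynomial in $d$. We next show that an optimum can be confined to such a region.

### Locating a Heaviest Subgraph

Let $\Delta$ be the maximum degree of a condition. In this subsection, $(X,Y)$ is a maximum weight subgraph with as few vertices as possible, $x=|X|$ and $y=|Y|$. Deleting any nonempty set of its vertices strictly decreases its weight. Call a condition *frequent* if its degree is at least $\Delta/(RD)$.

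LEMMA 3. *We have $y\ge\Delta/D$ and $1\le x<D$. The set $Y$ supports $X$, every gene of $Y$ has a neighbor in $X$, and every condition of $X$ is frequent.*

Proof: A condition of degree $\Delta$ together with its neighbors has weight at least $\Delta$. Hence $\Delta\le w(X,Y)\le rdy\le Dy$, and both sides are nonempty. Minimality and (1) give $R|N(u)\cap Y|>y$ for $u\in X$, and $R|N(v)\cap X|>x$ for $v\in Y$. All the claims follow. ■

Define
$$\bar\kappa=\lfloor r/2\rfloor+1,\qquad \delta=1-\frac{r+2}{2\bar\kappa+2}\in(0,1).$$
The *link graph* $\Gamma$ has vertex set $U$. It joins two conditions if they have at least $\delta\Delta/D^4$ common neighbors. For each $u$ we have $\sum_{u'\ne u}|N(u)\cap N(u')|\le d\Delta$, so $\Gamma$ has maximum degree at most $dD^4/\delta$.

Let $\sigma$ be the sum of $|N(u)\cap N(u')|$ over the unlinked pairs in $X$. By Lemma 3,
$$\sigma\le D^2\cdot\delta\Delta/D^4\le\delta y/D. \tag{4}$$

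LEMMA 4. *Every component of $\Gamma[X]$ has diameter less than $4R$.*

Proof: Let $I$ be an independent set of $\Gamma[X]$. Inclusion-exclusion gives
$$y\ge\sum_{u\in I}|N(u)\cap Y|-\sigma>|I|y/R-y,$$
so $|I|<2R$. Alternate vertices of a shortest path form an independent set. Such a path therefore has fewer than $4R$ edges. ■

A gene of $Y$ is *mixed* if it has neighbors in two components of $\Gamma[X]$. The next proof deletes conditions and genes at the same time. This is what produces an exponent near $r/2$ instead of $r$.

LEMMA 5. *The graph $\Gamma[X]$ has at most $\bar\kappa$ components. If no gene is mixed, it has at most $\lceil r/2\rceil$ components.*

Proof: Let the components be $X_1,\dots,X_j$, and let $b$ be the number of mixed genes. Then $b\le\sigma$, so $Db/y\le\delta$ by (4). Assign each gene of $Y$ to a component in which it has a neighbor. This partitions $Y$ into sets $Y_1,\dots,Y_j$, some possibly empty. Write $x_i=|X_i|$ and $y_i=|Y_i|$. By averaging, some $i$ satisfies
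$$a:=x_i/x+y_i/y\le2/j.$$

Deleting $X_i\cup Y_i$ removes $x_iy+xy_i-x_iy_i$ pairs, whose total weight is positive. Every removed edge outside $X_i\times Y_i$ is incident to a mixed gene. So at most $x_iy_i+bd$ of the removed pairs are edges, and (1) gives
$$x_iy+xy_i<(r+2)x_iy_i+Db.$$
Dividing by $xy$ yields $a<(r+2)a^2/4+Db/(xy)$. Since $1/x\le a\le2/j$, dividing by $a$ gives
$$1<\frac{r+2}{2j}+\frac{Db}{y}.$$
For $j\ge\bar\kappa+1$ the right side is at most $(1-\delta)+\delta$, which is impossible. If $b=0$, then $j<r/2+1$, that is, $j\le\lceil r/2\rceil$. ■

### The Algorithm

A *seed* is a nonempty set of at most $\lceil r/2\rceil$ frequent conditions. If $r$ is an even integer, we also admit *extra seeds*: sets of $r/2+1$ frequent conditions, two of which have a common neighbor in $G$. For a seed $S$ of either kind, let $B(S)$ be the set of conditions within distance $4R$ of $S$ in $\Gamma$, and let $W(S)=N(B(S))$.

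COROLLARY 6. *Some seed $S$ satisfies $X\subseteq B(S)$ and $Y\subseteq W(S)$.*

Proof: Choose one condition from each component of $\Gamma[X]$. If there are more than $\lceil r/2\rceil$ components, Lemma 5 shows that $r$ is an even integer, that there are $r/2+1$ components, and that some gene is mixed. In that case choose two of the representatives among the neighbors of a mixed gene. Lemmas 3 and 4 complete the proof. ■

THEOREM 7. *For every fixed rational $r\ge1$, Problem 1 can be solved deterministically in time*
$$2^{(r+1)d+O(\sqrt{d\log d})}\,n^{\nu},$$
*where $\nu=\lceil r/2\rceil$ for $r\ne2$, and $\nu=3/2$ for $r=2$.*

Proof: List the $O(nd^2)$ pairs of conditions that occur in gene neighborhoods, and radix sort them. This gives $\Gamma$ and the pairs needed for extra seeds. Set $y_0=\lceil\Delta/D\rceil$ and $\ell=\lceil\sqrt{d/\log d}\,\rceil$.

For each seed $S$ with $|W(S)|\ge y_0$, apply Theorem 2 to the graph induced on $B(S)\cup W(S)$, and evaluate $F$ on every listed set. Only genes of $W(S)$ can contribute to these values. Return the best set $X'$ found, together with $Y(X')$. By Lemma 3 and Corollary 6, an optimal condition set is among those listed.

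The degree bound on $\Gamma$ gives $|B(S)|\le d^{O(1)}$. Hence $|W(S)|\le d^{O(1)}\Delta$ and $K\le d^{O(1)}$. It follows that
$$\log T\le Rd+O(d/\ell+\ell\log d)=Rd+O(\sqrt{d\log d}).$$
Including the evaluations, one seed costs $2^{Rd+O(\sqrt{d\log d})}\Delta$ time.

It remains to bound $\Delta$ times the number of seeds. The number $h$ of frequent conditions is at most $D^2n/\Delta$. Ordinary seeds contribute $O(h^{\lceil r/2\rceil}\Delta)\le d^{O(1)}n^{\lceil r/2\rceil}$. For even $r$, there are at most $\min\{h^2,nd^2\}\,h^{r/2-1}$ extra seeds. If $r\ge4$, they contribute at most
$$nd^2h^{r/2-1}\Delta\le d^{O(1)}n^{r/2}.$$
If $r=2$, they contribute at most $\sqrt{h^2\cdot nd^2}\;\Delta\le d^{O(1)}n^{3/2}$. ■

For weights $\pm1$ the time is $4^{d+O(\sqrt{d\log d})}n$. In that case the adjacency matrix differs from the indicator matrix of $X\times Y$ in $|E|-w(X,Y)$ entries. So the same time suffices to find a best binary rank-one approximation of a 0-1 matrix whose $n$ columns are given as lists of at most $d$ ones.

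Tanay *et al.* also ask for several biclusters. They call a subgraph *non-redundant* if no vertex deletion increases its weight. We count these by their condition sets.

COROLLARY 8. *The condition sets of all non-redundant subgraphs with at least one gene belong to a family of at most $2(n16^d)^{r+1}$ sets. In time $d^{O(1)}n^2(n16^d)^{r+1}$ one can list this family and, for any $k$, find the $k$ heaviest non-redundant subgraphs of the form $(X,Y(X))$ with $Y(X)\ne\emptyset$.*

Proof: By (1), each such condition set is supported. Apply Theorem 2 to the whole graph with $y_0=\ell=1$. For each listed set, compute $Y(X)$ and test non-redundancy in $O(|U|n)$ time. Then select the heaviest $k$, or all of them if there are fewer. ■

## SIGNED EXPRESSION CHANGES

In the *consistent* problem of Tanay *et al.*, each edge has a sign $\chi(u,v)\in\{-1,1\}$. A solution chooses a subgraph and a sign $\tau$ for each of its vertices. An edge contributes $\tau(u)\tau(v)\chi(u,v)w(u,v)$, and a non-edge contributes $w(u,v)$. Their doubling construction transfers our result.

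COROLLARY 9. *For gene degrees at most $d$ and ratio at most $r$, the consistent problem can be solved within the time bound of Theorem 7.*

Proof: Make one copy of each vertex for each sign. Give every pair of copies the contribution just described, and regard the positive pairs as edges. The new instance has $2n$ genes, with the same degree bound and ratio.

The two copies of a vertex have total weight at most zero against any vertex on the other side. If a solution contains both, we can delete both without loss. Solutions with at most one copy of each vertex correspond exactly to signed solutions of the same weight. ■

## LOWER BOUNDS

We say that *CNF-SAT has an exponential speedup* if, for some $\varepsilon>0$, satisfiability of CNF formulas with $N$ variables and $M$ clauses can be decided in time $2^{(1-\varepsilon)N}(N+M)^{O(1)}$. Neither the width nor the number of clauses is restricted. We know of no such algorithm. The subexponential algorithms announced in 2026 for formulas of fixed width (see Kundu *et al.*, 2026) are not known to provide one, and we assume no hardness for fixed width.

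### The Exponent of n

For $r<2$, linear time is needed just to write the output. We treat $r=2$ and $r>2$ separately.

PROPOSITION 10. *For $r=d=2$, every deterministic algorithm for Problem 1 reads $\Omega(n^{3/2})$ weights in the worst case.*

Proof: Take $m\ge4$ conditions. Add one gene adjacent to each pair of conditions, and $m$ private genes of degree one for each condition. Then $n=\Theta(m^2)$. Edges have weight 2. Non-edges have weight $-1$ at pair genes, and $-1$ or $-2$ at private genes. A pair of conditions *owns* the $2m$ entries between either member and the private genes of the other.

A single condition has $F=4m-2$. A pair that owns $j$ entries equal to $-2$ has $F=4m-j$. A set of $x\ge3$ conditions has $F=\binom x2(6-x)_+\le12$. So if exactly one pair has $j=0$, it is the unique optimal condition set.

An adversary answers $-1$ for owned entries, except that it answers $-2$ for the last unread entry of each pair. Suppose the algorithm stops while two pairs still have unread entries. One of these pairs is not the output. Set its unread entries to $-1$, and all other unread owned entries to $-2$. The output is then wrong. Hence at least $2m(\binom m2-1)$ entries are read. ■

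The next reduction uses the split-and-list method of Williams (2005) and Pătraşcu and Williams (2010).

THEOREM 11. *Fix a rational $r>2$ and $0<\varepsilon<1$. If Problem 1 can be solved in $O(n^{\lceil r/2\rceil-\varepsilon})$ time when all genes have degree one, then CNF-SAT has an exponential speedup.*

Proof: Let $\kappa=\lceil r/2\rceil$ and $\eta=r+2-2\kappa$. Then $2\le\kappa\le r$ and $0<\eta\le2$. Split the variables into $\kappa$ equal groups, adding dummy variables if necessary. The conditions are the assignments to single groups. Let $Q=\lfloor M\kappa^2/\eta\rfloor+1$. Each condition $u$ receives two kinds of private genes.

- There are $Q$ *selector* genes. Each has weight $r$ at $u$, weight $-r$ at the other conditions of $u$'s group, and weight $-1$ elsewhere.
- There is one *clause* gene for each clause $C$ satisfied by $u$. It has weight $\kappa$ at $u$, weight $-2$ at the conditions of earlier groups that satisfy $C$, and weight $-1$ elsewhere.

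Let $|X|=x$, and suppose that $x'$ members of $X$ are the only members from their groups. The selectors contribute $Qx'(R-x)_+$ to $F(X)$. For a *transversal*, which has one condition from each group, this is $Q\kappa(R-\kappa)$.

Every other set receives at least $Q\eta$ less. If $x>\kappa$, then $x'(R-x)_+\le\kappa(R-\kappa-1)$, and $\kappa\ge\eta$. If $x\le\kappa$, then $x'\le\kappa-1<R/2$, so
$$x'(R-x)\le x'(R-x')\le(\kappa-1)(R-\kappa+1)=\kappa(R-\kappa)-\eta .$$
The clause genes contribute at most $Mx(\kappa+1-x)_+\le M\kappa^2<Q\eta$. Thus every maximizer of $F$ is a transversal.

On a transversal, each satisfied clause contributes exactly 1, through the first member that satisfies it. An optimum therefore satisfies as many clauses as possible. We have $n=O(M2^{N/\kappa})$, and each weight can be computed in polynomial time when it is read. The assumed algorithm decides satisfiability in time $2^{(1-\varepsilon/\kappa)N}(N+M)^{O(1)}$. ■

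### The Base of the Exponential

To match the base $2^{R}$, we must encode nearly $Rd$ Boolean variables using genes of degree $d$. We encode them as half-size subsets of blocks of conditions. A family of genes whose total contribution measures a variance will force every optimum to take exactly half of each block.

THEOREM 12. *Fix a rational $r\ge1$, $0<\varepsilon<1$ and $C>0$. Suppose that Problem 1 can be solved in $O(2^{(1-\varepsilon)(r+1)d}n^C)$ time when all edges have weight $r$ and all non-edges have weight $-1$. Then CNF-SAT has an exponential speedup.*

Proof: Let $P$ be the numerator of $R$ in lowest terms. For a multiple $b$ of $2P$, put $\beta=\lfloor\log\binom b{b/2}\rfloor$. Since $\beta/b\to1$, we can fix $b$ so that
$$(1-\varepsilon)(b+R)+2C+3\le(1-\varepsilon/2)\beta. \tag{5}$$
Set $\gamma=1/(8b^5)$. Constants below may depend on $b$, and $N$ is sufficiently large.

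*Step 1: preparing the formula.* If $M>2^{\gamma N}$, exhaustive search takes $M^{O(1)}$ time. Otherwise, remove tautologies and repeated literals, and apply the width reduction of Schuler (2005) with $k=\lfloor\gamma N\rfloor$. While some clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or set those literals to false. A path makes at most $M$ choices of the first kind and $N/k=O(1)$ of the second. So there are $(M+1)^{O(1)}$ leaves.

It now suffices to decide, in $O(2^{(1-\varepsilon/2)N})$ time, a formula with $1\le M\le2^{\gamma N}$ nonempty clauses of width at most $\gamma N$.

*Step 2: the conditions.* Let $g$ be the least multiple of $b$ with $g\beta\ge N$. Split the variables, padded with dummies, into $g$ groups of size $\beta$. Create blocks $U_1,\dots,U_g$ of $b$ conditions each. Encode the assignments of group $i$ by distinct $b/2$-subsets of $U_i$, called *codewords*.

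For an integer $m$, define
$$\rho(m)=R\lceil m/R\rceil-m\in[0,R),\qquad \psi(m)=\rho(m)(R-\rho(m)).$$
Both functions have period $P$. Choose $s$ with $g<s\le g+P$ so that $m^*=s+gb/2$ maximizes $\psi$. As $\psi(1)=r$, we have $\rho(m^*)\ge r/R\ge1/2$.

Add an ordered set $Z$ of $s$ further conditions, and let $Z_j$ consist of its first $j$ elements. For a condition set $X$, write $x_i=|X\cap U_i|$. Call $X$ *balanced* if $Z\subseteq X$ and every $x_i$ equals $b/2$. A balanced set has size $m^*$.

*Step 3: a small sample space.* Index the $b/R$-subsets of a block by $\mathbb Z_q$, where $q=\binom b{b/R}$. Arrange the blocks in $b$ rows and $g/b$ columns, and give every row and column an independent uniform label in $\mathbb Z_q$. In each block, take the subset indexed by the sum of its two labels. Let $A$ be the union of these subsets. Then $|A|=gb/R$, and the sample space $\Omega$ has size $q^{b+g/b}\le2^{b^2+g}$.

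The subsets in the blocks are uniform and pairwise independent. For a fixed $X$, put
$$t=\sum_{i=1}^g\big(R|A\cap X\cap U_i|-x_i\big).$$
The mean and variance of the hypergeometric distribution give
$$\mathbb E\,t=0,\qquad \mathbb E\,t^2=\frac r{b-1}\sum_{i=1}^g x_i(b-x_i). \tag{6}$$

Hoeffding's inequality (1963) states that a sum of $j$ independent mean-zero variables in $[-H,H]$ exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2jH^2)}$. Given the row labels, the column sums in $t$ are such variables, with $j=g/b$ and $H=b^2$. Hence
$$\Pr(|t|>g)\le2e^{-g/(2b^3)}. \tag{7}$$

*Step 4: forcing balance.* A gene with neighborhood $Z_j\cup A$ has weight $R|Z_j\cap X|-|Z\cap X|+t$ against $X$. Define
$$F_1(X)=\mathbb E\,\big(r|Z\cap X|+t\big)_+,\qquad 
F_2(X)=\mathbb E\sum_{j=0}^s\big(R|Z_j\cap X|-|Z\cap X|+t\big)_+ ,$$
and let $\xi=g^2e^{-g/(2b^3)}$. All estimates below are uniform in $X$.

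For $a\ge0$ with remainder $\rho\in[0,R)$ modulo $R$,
$$\sum_{i\ge0}(a-iR)_+=\frac{a^2+Ra+\rho(R-\rho)}{2R}. \tag{8}$$
Indeed, both sides equal $a$ when $a<R$, and both increase by $a+R$ when $a$ is replaced by $a+R$.

Suppose that $Z\subseteq X$ and $|t|\le g$. Then $a=rs+t$ is positive, and its remainder modulo $R$ is $\rho(|X|)$. The terms in $F_2$ are $(a-iR)_+$ for $0\le i\le s$, and $a-sR=t-s<0$. So their sum is given by (8). When $|t|>g$, both the sum and the right side of (8) are $O(g^2)$. Using (6) and (7), we obtain, for $Z\subseteq X$,
$$F_1(X)=rs+O(\xi),$$
$$F_2(X)=\frac1{2R}\Big(r^2s^2+Rrs+\psi(|X|)+\frac r{b-1}\sum_i x_i(b-x_i)\Big)+O(\xi).$$

A balanced set maximizes $\psi(|X|)$ and every product $x_i(b-x_i)$. If some $x_i\ne b/2$, the main term of $F_2$ is smaller by at least $r/(2R(b-1))\ge1/(4b)$. If instead $Z\not\subseteq X$, then
$$F_1(X)\le\mathbb E\,(r(s-1)+t)_+=r(s-1)+O(\xi),\qquad F_2(X)=O(g^2).$$
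Consequently there is a number $\Lambda\ge g^3rs$, independent of $X$, such that
$$\begin{aligned}
g^3F_1(X)+F_2(X)&=\Lambda+O(g^3\xi)&&\text{if $X$ is balanced,}\\
g^3F_1(X)+F_2(X)&\le\Lambda-\tfrac1{4b}+O(g^3\xi)&&\text{otherwise.}
\end{aligned}\tag{9}$$

*Step 5: testing clauses.* Write $\lceil m^*/R\rceil=pb/2+j_0$ with integers $p$ and $0\le j_0<b/2$. For large $g$,
$$\gamma N\le\lfloor g/R\rfloor\le p\le g/2+(s+2)/b\le g.$$
Consider a clause that meets $p'\le p$ groups. For each assignment to those groups that satisfies the clause, form one *test set*. It consists of the $p'$ codewords, any $p-p'$ other whole blocks, and $Z_{j_0}$. Its size is at most $2\lceil m^*/R\rceil\le gb/R+s+2$.

A balanced $X$ meets the test set in at most $\lceil m^*/R\rceil$ conditions. Equality holds exactly when $X$ agrees with all $p'$ codewords, and then we say that $X$ *passes* the clause. A gene with this neighborhood has weight $\rho(m^*)$ in the case of equality, and negative weight otherwise. For each clause, at most one test set gives equality. Some balanced set passes all the clauses if and only if the formula is satisfiable.

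The number $L$ of test sets satisfies
$$1\le L\le M2^{\beta\gamma N}\le2^{2\gamma gb^2}=2^{g/(4b^3)}.$$

*Step 6: the instance.* Put $Q=g^2L$. For each outcome in $\Omega$, create

- $Qg^3$ genes with neighborhood $Z\cup A$;
- $Q$ genes with neighborhood $Z_j\cup A$, for each $0\le j\le s$;
- one gene for each test set.

Then
$$F(X)/|\Omega|=Q\big(g^3F_1(X)+F_2(X)\big)+F_3(X),$$
where the contribution of the test sets satisfies $0\le F_3(X)=O(gL)=o(Q)$. Also $Qg^3\xi=o(1)$. By (9), every maximizer of $F$ is balanced. On balanced sets,
$$F(X)/|\Omega|=Q\Lambda+\rho(m^*)\cdot(\text{number of clauses passed})+o(1).$$
Since $\rho(m^*)\ge1/2$, a maximizer passes all the clauses exactly when the formula is satisfiable.

Gene degrees are at most $d=gb/R+s+2$, so $Rd\le(b+R)g+O(1)$. For large $g$ we have $n\le2^{2g}$, and the instance can be written down in $O(2^{3g})$ time. As $g=N/\beta+O(1)$, inequality (5) bounds the total time by $O(2^{(1-\varepsilon/2)N})$. ■

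## DISCUSSION

For a fixed rational weight ratio, Theorem 7 has the best possible exponential base and the best possible exponent of $n$ among deterministic algorithms, unless CNF-SAT has an exponential speedup. Each lower bound leaves the other resource free. Theorem 12 allows any polynomial in $n$, while Proposition 10 and Theorem 11 allow any dependence on $d$.

These are worst-case results. The constants hidden in $O(\sqrt{d\log d})$ are large, and we have not implemented the algorithm. We do not know whether that term can be removed, or what the best exponent of $n$ is for listing the $k$ heaviest biclusters.

## REFERENCES

Arora, S., Hazan, E. & Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, **8**, 121–164.

Bringmann, K., Kolev, P. & Woodruff, D. P. (2017). Approximation algorithms for $\ell_0$-low rank approximation. arXiv:1710.11253.

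Dan, C., Hansen, K. A., Jiang, H., Wang, L. & Zhou, Y. (2015). Low rank approximation of binary matrices: column subset selection and generalizations. arXiv:1511.01699.

Fomin, F. V., Golovach, P. A. & Panolan, F. (2018). Parameterized low-rank binary matrix approximation. arXiv:1803.06102.

Friedgut, E. & Kahn, J. (1998). On the number of copies of one hypergraph in another. *Israel J. Math.*, **105**, 251–256.

Gillis, N. & Vavasis, S. A. (2015). On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. arXiv:1509.09236.

Grohe, M. & Marx, D. (2014). Constraint solving via fractional edge covers. *ACM Trans. Algorithms*, **11**, Article 4.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Kundu, M., Panolan, F., Saurabh, S., Xue, J. & Zehavi, M. (2026). After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.

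Marx, D. (2008). Closest substring problems with small distances. *SIAM J. Comput.*, **38**, 1382–1410.

Pătraşcu, M. & Williams, R. (2010). On the possibility of faster SAT algorithms. In *Proc. SODA'10*. SIAM, pp. 1065–1075.

Punnen, A. P., Sripratak, P. & Karapetyan, D. (2012). The bipartite unconstrained 0-1 quadratic programming problem: polynomially solvable cases. arXiv:1212.3736.

Schuler, R. (2005). An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms*, **54**, 40–44.

Tan, J. (2007). Inapproximability of maximum weighted edge biclique and its applications. arXiv:0704.0468.

Tanay, A., Sharan, R. & Shamir, R. (2002). Discovering statistically significant biclusters in gene expression data. *Bioinformatics*, **18** (Suppl. 1), S136–S144.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, **348**, 357–365.
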